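# Selecting Surrogate Events under Known Censoring: An Exact Efficiency Bound for Independent Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate events such as recurrence can restore precision that a survival trial loses to censoring. We determine how much of this gain remains when the events must be chosen from the trial's own data and coverage must hold for every distribution of the disease history. We study one arm of $n$ subjects with a known censoring law and death hazards bounded above and away from zero. There are $s=o(n)$ lists of $p$ independent candidate events with known laws, and one unknown event per list is relevant.

At almost every sample-size ratio, the best attainable precision equals that of an oracle restricted to the set $D$ of relevant events that maximizes $nI(D)-|D|\log p$. Here $I(D)$ is the information these events carry about observed deaths. Penalized partial likelihood followed by cross-fitting attains the bound when the hazard class has entropy $o(n)$. In the illness–death model, the full Aalen–Johansen gain survives below an explicit threshold for $\log p$, and none survives above it.

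Two results for arbitrary histories underlie the proof. The first turns a limit on forecasting into a power bound for every valid procedure at the same sample size. The second shows that a subsample agreement check makes cross-fitted inference uniformly valid for any learner.

## 1 Introduction

A patient who leaves a cancer trial alive leaves behind a disease history. Mukhin, Oprea, Anderer, Yu and Bradic (2026) quantify what one part of that history, recurrence, is worth for estimating marginal survival. Their gain identity expresses the variance reduction through the change that recurrence makes to the patient's prognosis at censoring. They close by asking how surrogate events should be selected to optimize efficiency.

The identity alone cannot answer this question. Under independent censoring, every additional event weakly lowers the efficiency bound, so the bound recommends using everything. But a trial may record a very large number of imaging, laboratory and molecular events, and it must find the useful ones with the patients it has.

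Selection raises two difficulties. First, an event that cannot be identified might still be useful, because a procedure could pool weak evidence over many candidates. Valid inference can indeed be much more precise than the best learnable forecast would suggest (Proposition 3.1). Second, an event that can be identified may need almost the whole sample to be found. Setting aside a selection sample then wastes the gain, while reusing the data can invalidate the confidence bound.

We resolve both difficulties for one arm with a known censoring law. The paper has three main results.

First, we find the exact efficiency bound in a model with lists of independent candidates and bounded hazards (Theorem 3.1). Apart from a null set of sample-size ratios, the bound is the usual one computed from the events in

$$
D^*\in\arg\max_D\{nI(D)-|D|\log p\}.
$$

No valid procedure gains from the other relevant events, on average over their positions in the lists. The set $D^*$ does not depend on the endpoint, so the same selection is optimal for survival probabilities and for restricted mean survival.

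Second, we prove a power bound for arbitrary histories (Theorem 3.2). Suppose a forecast can be learned from $n$ subjects, and $(1+\eta)n$ subjects improve on it by only $O(\eta)$. Then no valid procedure has greater average power than the one-step estimator built on that forecast. The procedure need not be regular or asymptotically linear.

Third, we give a data-based check under which cross-fitted inference is uniformly valid, with no assumption on the learner (Theorem 4.1). The check costs nothing to first order when the learner converges. Together, the last two results give the exact bound whenever the Bayes forecast concentrates and its learning curve is differentiable (Theorem 3.3).

### 1.1 Related literature

Augmentation for censored data goes back to Robins and Rotnitzky (1992). Kallus and Mao (2020), Mukhin et al. (2026) and Du, Kong and Li (2026) derive efficiency bounds for given surrogates. Mao (2026) represents the Aalen–Johansen estimator as an augmented estimator. These results concern a fixed model, where choosing among surrogates has no first-order cost.

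Robins and Ritov (1997) show that the semiparametric bound need not be uniformly attainable with rich covariates. Klaassen (1987) shows that locally asymptotically linear estimation requires an estimable influence function. Wager et al. (2016) relate the variance of high-dimensional regression adjustments to prediction error. The closest lower bounds are those of Mou, Wainwright and Bartlett (2022), which include a finite-sample learning penalty but do not give sharp constants. Surrogate gains are often a few percent, so the constants matter here. The proof of Theorem 3.2 is related in spirit to Janssen's (2000) result that a test has power in few directions, and to reductions from refutation to learning (Vadhan, 2017; Kothari and Livni, 2018).

Our analysis of which events can be learned uses established ideas. The list structure comes from superposition codes (Joseph and Barron, 2012). Related information thresholds appear in Scarlett and Cevher (2017), Reeves, Xu and Zadik (2019), Luneau, Barbier and Macris (2020), and Niles-Weed and Zadik (2020). The penalty is that of Foster and George (1994), and we analyze it by the method of Barron and Cover (1991). Those papers concern recovery or prediction. Our contribution is the exact bound for inference that remains valid outside the model.

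Finally, selection can destroy uniform coverage (Leeb and Pötscher, 2005), and standard cross-fitting theory assumes that the learner converges (Chernozhukov et al., 2018). Agreement across subsamples has been used for variable selection (Meinshausen and Bühlmann, 2010) and for privacy (Thakurta and Smith, 2013). We need subsamples that contain nearly all the data, and we handle them with the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013).

## 2 Problem setup

Fix a treatment arm and a horizon $\tau$. Let $Z$ be a subject's complete record and $Z^t$ the record stopped at time $t$. The record starts with baseline covariates $X$ and is frozen at the death time $T$. It lies in a standard Borel space that may change with $n$.

The endpoint is $Y=Y(Z)\in[0,1]$, and the target is $\theta(P)=E_PY$. The choices $Y=\mathbf 1(T>\tau)$ and $Y=(T\wedge\tau)/\tau$ give survival and rescaled restricted mean survival. We observe $n$ independent copies of $O=(C,Z^C)$, where $C\in[0,\tau]$ is the censoring time and $C=\tau$ means complete follow-up.

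**Assumption 2.1.** Given $X$, the time $C$ is independent of $Z$ and has a known law $\nu(\cdot\mid X)$, with $\nu(\{\tau\}\mid X)\ge g$ for a fixed $g>0$.

This assumption holds throughout. If $C$ is not recorded after death, it can be drawn from its known conditional law. Assignment to another arm with known probability can be coded as censoring at time zero.

Put $G(t)=\nu((t,\tau]\mid X)$. Let $W$ be the measure on $[0,\tau)$ with $W([0,t])=1/G(t)-1$. Its mass is at most $1/g-1$, and it has density $\lambda_C/G$ when censoring has a hazard $\lambda_C$. For processes $f$ and $f'$, define

$$
\langle f,f'\rangle_P=E_P\int f_tf'_t\,dW(t),\qquad \|f\|_P^2=\langle f,f\rangle_P.
$$

A *forecast* is a process $h_t=h(t,Z^t)\in[0,1]$. A *learner* maps censored training observations to a forecast. The one-step score of $h$ is

$$
\xi_h(O)=\frac{\mathbf 1(C=\tau)Y}{G(\tau-)}+\frac{\mathbf 1(C<\tau)h_C}{G(C)}-\int_{[0,C]}h_t\,dW(t).
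$$

It is bounded by $1/g$, has mean $\theta(P)$, and has variance

$$
\sigma^2(P,h)=\operatorname{Var}_PY+\|Y-h\|_P^2. \tag{2.1}
$$

The *prognosis* $M^P_t=E_P(Y\mid Z^t)$ minimizes (2.1) and gives the semiparametric bound.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A *procedure* is a sequence of possibly randomized lower confidence bounds $\underline\theta_n$. It is *valid* if

$$
\limsup_n\ \sup_Q\ Q\{\underline\theta_n\ge\theta(Q)\}\le\alpha,
$$

where $Q$ ranges over all laws of $Z$. We measure its precision by the local power

$$
\beta_n(P,\Delta)=P\{\underline\theta_n\ge\theta(P)-\Delta/\sqrt n\},\qquad\Delta>0.
$$

A Wald bound with variance $\sigma^2$ has local power $\Phi(\Delta/\sigma-z_\alpha)+o(1)$. A test of $\theta\le\theta_0$ is the procedure that reports $\theta_0$ on rejection and $-\infty$ otherwise.

## 3 Efficiency after selection

### 3.1 The exact bound

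The following model specifies where precision is evaluated. Validity is still required under all laws.

**Assumption 3.1.** The endpoint is $\mathbf 1(T>\tau)$ or $(T\wedge\tau)/\tau$. Everything below except $B$ may vary with $n$.

1. There are $s=o(n)$ lists of $p$ candidate event times $R_{aj}$, for $a\in[s]$ and $j\in[p]$. Given $X$, they are independent, and $R_{aj}$ has a known law $F_a(\cdot\mid X)$. The record consists of $X$, the death history, and the candidate histories until death.
2. Under $P_J$, for an unknown $J\in[p]^s$, the death hazard given $X$ and all candidates is
$$\lambda(t\mid X,R_{1J_1},\dots,R_{sJ_s})\in[1/B,B].$$
It depends on the events only through their history before $t$. The law of $X$ does not depend on $J$.
3. A known finite set $\Lambda$ of such hazards has $\log|\Lambda|=o(n)$ and contains a member within $o(1)$ of $\lambda$ in supremum norm.

The hazard need not be Markov, proportional or additive. Part 3 ensures that its form is cheap to learn.

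For $D\subset[s]$ and a hazard $\lambda'$, define a reduced law $P^{\lambda'}_{D,J}$ as follows. Death has hazard $\lambda'$, driven by the recorded events $R_{aJ_a}$ for $a\in D$ and by unrecorded independent copies for $a\notin D$. Its partial likelihood is

$$
q^{\lambda'}_{D,J}(O)=\int\lambda'(T\mid X,r)^{\mathbf 1(T\le C)}
\exp\Big\{-\int_0^{T\wedge C}\lambda'(t\mid X,r)\,dt\Big\}\prod_{a\notin D}F_a(dr_a\mid X), \tag{3.1}
$$

with $r_a=R_{aJ_a}$ for $a\in D$. We omit the superscript when $\lambda'=\lambda$.

Let $M^D$ be the prognosis under $P_{D,J}$. It is also the prognosis under $P_J$ based on $X$, the death history and the relevant events in $D$. Define

$$
I(D)=E_{P_J}\log\frac{q_{D,J}}{q_{\varnothing,J}},\qquad
\sigma^2(D)=\sigma^2(P_J,M^D)=\sigma^2(\varnothing)-\|M^D-M^\varnothing\|_{P_J}^2.
$$

Neither quantity depends on $J$. The last equality is the gain identity of Mukhin et al. (2026) for the events in $D$. For a sample-size ratio $u>0$, put

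$$
H_u(D)=uI(D)-\frac{|D|\log p}{n},\qquad\Psi_n(u)=\max_DH_u(D),
$$

and let $D(u)$ be any maximizer.

**Assumption 3.2.** The functions $\Psi_n$ converge pointwise to a function $\Psi$. This limit is differentiable at $1$, and $\Psi(1+\eta)=\Psi(1)+\eta\Psi'(1)+O(\eta^2)$.

The $\Psi_n$ are convex and uniformly Lipschitz, so they always converge along subsequences. A convex limit has such an expansion at almost every point. Along a convergent subsequence, the assumption therefore holds after replacing $n$ by $un$, for almost every $u$. In a fixed model with $(\log p)/n\to c$, it excludes only finitely many values of $c$.

**Theorem 3.1.** *Under Assumptions 2.1, 3.1 and 3.2, let $D^*$ maximize $nI(D)-|D|\log p$.*

*(a) Every valid procedure satisfies, for every $\Delta>0$,*

$$
p^{-s}\sum_J\beta_n(P_J,\Delta)\le\Phi\{\Delta/\sigma(D^*)-z_\alpha\}+o(1).
$$

*(b) The procedure of Section 4, with tuning sequences that vary slowly enough, is valid and satisfies, for every $\Delta>0$,*

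$$
\max_J\big|\beta_n(P_J,\Delta)-\Phi\{\Delta/\sigma(D^*)-z_\alpha\}\big|\to0.
$$

Thus $\sigma^2(D^*)$ replaces the semiparametric bound $\sigma^2([s])$. Information decides which events can be used, and the gain identity decides what they are worth. Part (a) applies even to procedures that know $\lambda$.

### 3.2 When does the gain survive selection?

Take a fixed Markov illness–death model with independent censoring. Let $\lambda_{02}$ and $\lambda_{12}$ be the death hazards before and after recurrence, both in $[1/B,B]$. Write $P_0(t)$ and $P_1(t)$ for the probabilities of the two alive states, and $\lambda_T$ for the marginal death hazard. Set

$$
I_{\rm rec}=\int_0^\tau G(t)\sum_{j=0}^1P_j(t)\lambda_{j2}(t)\log\frac{\lambda_{j2}(t)}{\lambda_T(t)}\,dt.
$$

Suppose $X$ labels $s$ equally likely subgroups, each following this model. In subgroup $a$, recurrence is the unknown candidate $R_{aJ_a}$. The case $s=1$ has no subgroups.

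**Corollary 3.1.** *In this model, suppose $s=o(n)$ and $s(\log p)/n\to c<\infty$. If $c<I_{\rm rec}$, the bound in Theorem 3.1 is the Aalen–Johansen variance with recurrence known. If $c>I_{\rm rec}$, it is the Kaplan–Meier variance.*

For $s=1$ the transition occurs at exponentially many candidates. For $s$ of order $n/\log n$ it occurs at polynomially many.

Events can also make one another usable, because $I$ is supermodular. Take a fixed model with $s=2$ and $(\log p)/n\to c$, and suppose

$$
\max\{I(\{1\}),I(\{2\})\}<c<\tfrac12I(\{1,2\}).
$$

Recording either list alone then gives no gain. Recording both gives the full oracle gain.

### 3.3 Arbitrary disease histories

We now drop Assumptions 3.1 and 3.2. Let $\pi_n$ be finitely supported priors on laws with $\operatorname{Var}_PY\ge v_0$, for a fixed $v_0>0$. In this subsection, $E$ averages over $P\sim\pi_n$ and over training data from $P$.

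**Theorem 3.2.** *Under Assumption 2.1, suppose forecasts $h_P$, which may depend on $n$, satisfy two conditions.*

1. *Some learner with $n$ subjects has $E\|\hat h-h_P\|_P^2\to0$.*
2. *There is $c_0<\infty$ such that, for all small $\eta>0$, every sequence of learners with $\lceil(1+\eta)n\rceil$ subjects has*
$$\limsup_nE\{\sigma^2(P,h_P)-\sigma^2(P,\hat h)\}\le c_0\eta.$$

*Then every valid procedure satisfies, for every $\Delta>0$,*

$$
E\beta_n(P,\Delta)\le E\,\Phi\{\Delta/\sigma(P,h_P)-z_\alpha\}+o(1).
$$

The proof inserts a new subject into subsampled trials and records how often the procedure rejects. If the procedure had excess power, this quantity would predict the residual $Y-h_P$. Its variance is $o(1/\eta)$, so it would improve the forecast faster than condition 2 permits.

Let $\hat h_m$ be the Bayes forecast, that is, the conditional mean of $Y$ given $Z^t$ and $m$ training observations. Its learning curve is $\mathcal R_n(m)=E\sigma^2(P,\hat h_m)$. We say that it *concentrates at $u$* if

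$$
E\|\hat h_{\lfloor un\rfloor}-E_P\hat h_{\lfloor un\rfloor}\|_P^2\to0,
$$

where $E_P$ averages over the training sample only.

**Theorem 3.3.** *Under Assumption 2.1, suppose $\mathcal R_n(\lfloor un\rfloor)\to\mathcal R(u)$ near $u=1$, with $\mathcal R$ differentiable at $1$. Suppose also that the Bayes forecast concentrates at $1$ and along a sequence $u\uparrow1$. Then every valid procedure has*

$$
E\beta_n(P,\Delta)\le E\,\Phi\{\Delta/\sigma(P,\hat h_n)-z_\alpha\}+o(1),
$$

*and some valid procedure attains equality.*

Without such hypotheses, the learning curve need not give even the right order of precision.

**Proposition 3.1.** *For every $g\in(0,1)$ there are a censoring law and priors with $\mathcal R_n(n)\ge1/(8g)$, for which a valid procedure has $E\beta_n(P,2\alpha^{-1/2}g^{-1/4})\ge1-\alpha-o(1)$.*

As $g\downarrow0$, this procedure needs a margin $\Delta$ of order $g^{-1/4}$. The learning curve would suggest order $g^{-1/2}$.

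## 4 Estimation after selection

### 4.1 Penalized partial likelihood

Under Assumption 3.1, put $b_n=s+\log|\Lambda|+\sqrt n$ and $\varepsilon_n=(b_n/n)^{1/2}$. Using $m=\lfloor un\rfloor$ subjects, choose $(\hat\lambda,\hat D,\hat J)$ to maximize

$$
\sum_{i=1}^m\log q^{\lambda'}_{D,J'}(O_i)-(1+\varepsilon_n)|D|\log p \tag{4.1}
$$

over $\lambda'\in\Lambda$, $D\subset[s]$ and $J'\in[p]^D$. Let $\hat h$ be the prognosis under the selected law.

**Proposition 4.1.** *Under Assumptions 2.1 and 3.1, suppose $\Psi_n\to\Psi$ pointwise and $\Psi$ is differentiable at $u$. Then*

$$
\max_JE_{P_J}\|\hat h-M^{D(u)}\|_{P_J}^2\to0.
$$

### 4.2 Cross-fitting with an agreement check

Take any learner, with its random seed fixed, and write $\hat h_S$ for its output on the subjects in $S\subset[n]$. Assign subjects independently and uniformly to $K\ge2$ folds. Evaluate each subject's one-step score with the forecast trained outside that subject's fold. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of these $n$ scores.

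For a process $f$, define the complete-case estimate

$$
\ell(f;O)=\frac{\mathbf 1(C=\tau)}{G(\tau-)}\int f_t\,dW(t).
$$

Let $S$ and $S'$ be independent random subsets, each retaining every subject independently with probability $1-1/K$. The disagreement between subsamples is

$$
\hat V=E_{S,S'}\Big[\frac{K^2}{n}\sum_{i\notin S\cup S'}\ell(|\hat h_S-\hat h_{S'}|;O_i)\Big].
$$

This is a function of the data. For a threshold $\delta_n$ and a fixed $v_0>0$, report

$$
\underline\theta_n=\begin{cases}\hat\theta-z_\alpha\max(\hat\sigma,\sqrt{v_0})/\sqrt n,&\hat V\le\delta_n,\\-\infty,&\hat V>\delta_n.\end{cases} \tag{4.2}
$$

**Theorem 4.1.** *Under Assumption 2.1, fix $K$ and let $\delta_n\to0$.*

*(a) The procedure (4.2) is valid for every sequence of learners.*

*(b) Let laws $P_n$ and nonrandom forecasts $h_n$ satisfy $\operatorname{Var}_{P_n}Y\ge v_0$ and*

$$
E\|\hat h_S-h_n\|_{P_n}+n^{-1/2}=o(\delta_n).
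$$

*Then the check passes with probability tending to one, and, uniformly in $\Delta$,*

$$
\beta_n(P_n,\Delta)=\Phi\{\Delta/\sigma(P_n,h_n)-z_\alpha\}+o(1).
$$

The check does not establish that the learner converges. The proof shows that, under any law, nearly all samples that pass it produce almost the same forecast, which is enough for coverage.

To attain Theorem 3.1(b), apply (4.1) to the first $\lfloor un\rfloor$ subjects of each training set, with $u<1-1/K$. Use a constant forecast if the training set is smaller. Then let $u\uparrow1$ and $K\to\infty$ slowly.

## 5 Discussion

In the model studied here, surrogate selection has an exact solution. Events should be chosen jointly by penalized partial likelihood, and a trial can count only on the gain from the set $D^*$.

The results have several limits. They concern one arm and a known censoring law. The power bounds also apply when that law is unknown, but we have not proved attainment in that case. The explicit formula needs independent candidates; correlated candidates are covered by Theorem 3.3 only when its hypotheses hold. The attaining procedure uses exhaustive search, and its coverage proof involves $\delta_n^{1/(2K)}$, so it should be read as an asymptotic benchmark. Proposition 3.1 shows that a different bound can be needed when the best forecast does not concentrate.

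# Technical appendices

## A Notation and score identities

We use the same letter for a law of $Z$ and the law of $O$ that it induces. Kullback–Leibler divergences refer to observed data. The symbol $\lesssim$ hides constants depending only on $g$, $B$, $\tau$, $v_0$, $\Delta$ and the fixed $K$. We drop the subscript on norms when the law is clear.

For a bounded function $f$ of $O$, define

$$
(Lf)_t=\int f(c\wedge t,Z^{c\wedge t})\,\nu(dc\mid X),\qquad0\le t\le\tau.
$$

This is a function of $(t,Z^t)$, with $L1=1$ and $(Lf)_\tau=E(f\mid Z)$.

**Lemma A.1.** *Let $f,f'$ be bounded and let $h,h'$ be forecasts.*

*(a) $\operatorname{Cov}(f,f'\mid Z)=\int\{(Lf)_\tau-(Lf)_t\}\{(Lf')_\tau-(Lf')_t\}\,dW(t)$, and $\|Lf\|^2\le Ef^2/g$.*

*(b) $L\xi_h$ equals $h$ on $[0,\tau)$ and $Y$ at $\tau$. Hence $E\xi_h=\theta$, (2.1) holds, and $E(\xi_h-\xi_{h'})^2=\|h-h'\|^2$.*

*(c) Let $\zeta$ be $Y+\int(Y-h_t)\,dW(t)$ minus its mean. Put $\bar\zeta=E(\zeta\mid O)$ and $\varphi=\xi_h-\theta$. Then*

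$$
E(Y\zeta)=\sigma^2(P,h)+\langle h-\theta,Y-h\rangle,
\qquad
E\{f(\bar\zeta-\varphi)\}=\langle Lf-Ef,Y-h\rangle.
$$

*Proof.* (a) Fix $Z$. Write $f_t=f(t,Z^t)$ and $\bar f_t=E(f\mid C>t,Z)$. The single-jump martingale representation (see Efron and Johnstone, 1990) gives

$$
\operatorname{Var}(f\mid Z)=\int_{[0,\tau)}(f_t-\bar f_t)^2\frac{G(t)}{G(t-)}\,\nu(dt).
$$

Substitute $G(t)(f_t-\bar f_t)=(Lf)_t-(Lf)_\tau$ and $dW=d\nu/\{G(t)G(t-)\}$, and polarize. The triangle inequality then gives

$$
\|Lf\|\le\{E\operatorname{Var}(f\mid Z)\}^{1/2}+(1/g-1)^{1/2}\{E(Lf)_\tau^2\}^{1/2}.
$$

Cauchy–Schwarz yields the norm bound.

(b) For $t<\tau$, Fubini's theorem gives

$$
(L\xi_h)_t=h_t+\int_{[0,t]}\frac{h_c}{G(c)}\,\nu(dc)-\int_{[0,t]}h_cG(c-)\,dW(c)=h_t.
$$

The same calculation gives $Y$ at $\tau$. The remaining claims follow from (a).

(c) For the first identity, write $Y-\theta=(Y-h)+(h-\theta)$ inside the integral. For the second, we may center $f$. With $k=Lf$,

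$$
E(f\bar\zeta)=\operatorname{Cov}(k_\tau,Y)+\langle k_\tau,Y-h\rangle,\qquad
E(f\varphi)=\operatorname{Cov}(k_\tau,Y)+\langle k_\tau-k,Y-h\rangle.
$$

Subtracting proves the claim. ∎

## B Proofs for efficiency after selection

We first prove Theorem 3.2. Sections B.3 and B.4 also use the results of Section 4, whose proofs rely only on Lemmas A.1, B.1 and B.2.

### B.1 Proof of Theorem 3.2

Fix $\Delta$. For $\vartheta\in\{0,1/n,\dots,1\}$, let $\psi_\vartheta(O_1,\dots,O_n)$ be the conditional probability that $\underline\theta_n\ge\vartheta$, averaged over permutations of the subjects.

Let $\vartheta_P$ be the largest grid point not exceeding $\theta(P)-\Delta/\sqrt n$. It exists for large $n$, since $\theta(P)\ge\operatorname{Var}_PY\ge v_0$. Write $\psi=\psi_{\vartheta_P}$, so that $\beta_n(P,\Delta)\le P^n\psi$. Abbreviate $h=h_P$, $\sigma=\sigma(P,h)$ and $c_P=\langle h-\theta,Y-h\rangle$.

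*Step 1: turn the procedure into a predictor.* Fix a small $\eta\in(0,1)$ and take $m=\lceil(1+\eta)n\rceil$ training subjects. Define

$$
\gamma_\vartheta(o)=\sqrt n\binom m{n-1}^{-1}\sum_{S\subset[m],\,|S|=n-1}\psi_\vartheta(o,O_S),
\qquad\gamma=\gamma_{\vartheta_P}.
$$

Let $\rho$ be the norm of the projection of $Y-h$ on $\operatorname{span}\{1,L\gamma\}$ under $\langle\cdot,\cdot\rangle_P$. We claim that

$$
\limsup_nE\max(\rho^2,gc_P^2)\le2c_0\eta. \tag{B.1}
$$

Compute the learner $\hat h$ of condition 1 on the first $n$ subjects. Consider the forecasts

$$
[b_0+b_1\hat h+b_2L\gamma_\vartheta]_0^1,\qquad b\in\mathbb R^3,\quad\vartheta\text{ in the grid},
$$

where the brackets denote clipping to $[0,1]$. Use the rest of a sample of size $\lceil(1+2\eta)n\rceil$ to choose a member $h'$ that minimizes the average of $\ell\{(Y-h')^2;O\}$ to within $1/n$.

Condition on the training data, and fix $\vartheta$ and a quantile of $W$. The values of these forecasts at that quantile form a VC-subgraph class of bounded index. The loss is an average, over quantiles, of bounded Lipschitz functions of those values. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) bounds its expected uniform deviation by $O\{(\eta n)^{-1/2}\}$. Bounded differences and a union bound over $\vartheta$ add a factor $\sqrt{\log n}$. The selected forecast therefore has expected risk within $o(1)$ of the best member.

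Adding the projection to $h$ lowers $\|Y-h\|^2$ by $\rho^2$. Adding $gc_P(h-\theta)$ lowers it by at least $gc_P^2$, because $\|h-\theta\|^2\le1/g$. Clipping can only lower it further. Since $|gc_P|\le1$, replacing $h$ by $\hat h$ changes either clipped forecast by at most $2|\hat h-h|$. Both resulting forecasts belong to the family. Conditions 1 and 2 now give (B.1).

As $\eta$ is arbitrary, $Ec_P^2\to0$. We may discard the laws with $|c_P|>v_0/2$, whose prior mass vanishes.

*Step 2: interpolate between two perturbations.* With the notation of Lemma A.1(c), put

$$
\kappa=\frac{\sqrt n(\theta-\vartheta_P)}{\sigma^2+c_P},\qquad
r_w=1-\frac{\kappa}{\sqrt n}\{\varphi+w(\bar\zeta-\varphi)\},\qquad0\le w\le1.
$$

The number $\kappa$ is bounded, and $|r_w-1|\lesssim n^{-1/2}$. Thus $R_w=r_wP$ is a probability law for $O$ when $n$ is large. Set $\Xi(w)=R_w^n\psi$.

The law $R_1$ is induced by the full-data law $Q=(1-\kappa\zeta/\sqrt n)P$. Lemma A.1(c) gives $\theta(Q)=\vartheta_P$. Validity therefore implies

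$$
\Xi(1)\le\alpha+o(1)\quad\text{uniformly in }P. \tag{B.2}
$$

By symmetry of $\psi$,

$$
\Xi'(w)=-\kappa\,E_{R_w^m}\int\gamma(o)\{\bar\zeta(o)-\varphi(o)\}\,dP(o).
$$

By Lemma A.1(a) and (c), the inner integral has absolute value at most $\rho(\operatorname{Var}_P\gamma/g)^{1/2}$. Here the variance is over $o$, with the training data fixed.

Let $\tilde R_w=r_w^2P/E_Pr_w^2$. We have $(E_Pr_w^2)^m\lesssim1$, and $P\le2\tilde R_w$ for large $n$. Write the expectation above under $P^m$, with weight $\prod_ir_w(O_i)$, and apply Cauchy–Schwarz. This gives

$$
\Xi'(w)^2\lesssim E_{P^m}\rho^2\cdot E_{\tilde R_w^m}\operatorname{Var}_{\tilde R_w}\gamma. \tag{B.3}
$$

*Step 3: bound the variance of the predictor.* Let $\psi_k$ be the canonical kernel of order $k$ in the Hoeffding decomposition of $\psi$ under $\tilde R_w^n$. Put $V_k=\binom nkE\psi_k^2$. These numbers do not depend on $\eta$, and $\sum_{k\ge1}V_k\le1/4$.

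After centering in $o$, the function $\gamma$ equals

$$
\sqrt n\sum_{k=1}^n\frac{\binom{n-1}{k-1}}{\binom m{k-1}}\sum_{S\subset[m],\,|S|=k-1}\psi_k(o,O_S).
$$

The terms are orthogonal, so

$$
E_{\tilde R_w^m}\operatorname{Var}_{\tilde R_w}\gamma
=\sum_kkV_k\frac{\binom{n-1}{k-1}}{\binom m{k-1}}
\le\sum_kk(1+\eta)^{1-k}V_k.
$$

Average $V_k$ over $P$ and $w$. Any subsequence has a further subsequence along which each average converges to a limit $\bar V_k$, with $\sum_k\bar V_k\le1/4$. The weights $k(1+\eta)^{1-k}$ vanish as $k\to\infty$, so the weighted sums converge as well. Along this subsequence, (B.1) and (B.3) give

$$
\limsup_n\{E|\Xi(1)-\Xi(0)|\}^2\lesssim c_0\sum_k\eta k(1+\eta)^{1-k}\bar V_k.
$$

Each coefficient $\eta k(1+\eta)^{1-k}$ is at most $2$ and tends to zero with $\eta$. The left side does not depend on $\eta$. By dominated convergence,

$$
E|\Xi(1)-\Xi(0)|\to0. \tag{B.4}
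$$

*Step 4: apply the Neyman–Pearson lemma.* We have $R_0=(1-\kappa\varphi/\sqrt n)P$, with $\varphi$ bounded and of variance $\sigma^2$. The log-likelihood ratio of $R_0^n$ to $P^n$ is therefore asymptotically normal under both laws, uniformly in $P$. Its variance is $\kappa^2\sigma^2$ and its means are $\pm\kappa^2\sigma^2/2$. Hence

$$
P^n\psi\le\Phi[\Phi^{-1}\{\Xi(0)\}+\kappa\sigma]+o(1)
$$

uniformly in $P$. Finally, $\kappa\sigma-\Delta/\sigma\to0$ in prior probability. Combining this with (B.2) and (B.4) proves the theorem. ∎

### B.2 Properties of the selection model

Work under Assumption 3.1 and fix $J$. The hazard bounds give $\operatorname{Var}Y\ge v_0$ for a constant $v_0>0$. All partial likelihoods (3.1) lie in $[e^{-B\tau}/B,B]$, and their ratios are observed-data likelihood ratios.

For mixtures $Q,Q'$ of the laws $P^{\lambda'}_{D,J'}$, let $d(Q,Q')$ be the $L^2(P_J)$ distance between their observed-data densities relative to $P_J$.

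**Lemma B.1.**

*(a) $d(Q,Q')^2\asymp\mathrm{KL}(Q\|Q')$. Moreover, $\|M^Q-M^{Q'}\|\lesssim d(Q,Q')$, with the norm taken under any such mixture.*

*(b) For $A\subset D$, $\mathrm{KL}(P_{D,J}\|P_{A,J})=I(D)-I(A)$. The function $I$ is supermodular.*

*(c) Suppose $A\subset D$, and $J'$ agrees with $J$ on $A$ and differs from it throughout $D\setminus A$. Under $P_J$,*

$$
E\{q^{\lambda'}_{D,J'}\mid X,C,T,(R_{aJ_a})_{a\le s}\}=q^{\lambda'}_{A,J}.
$$

*Proof.* (a) The first claim holds because all likelihood ratios are bounded above and below. Let $r$ be the full-data density of $Q'$ relative to $Q$. Since $E_Q\{(Y-M_t^{Q'})r\mid Z^t\}=0$,

$$
M_t^{Q'}-M_t^Q=E_Q\{(Y-M_t^{Q'})(r-1)\mid Z^t\}.
$$

Thus $\|M^Q-M^{Q'}\|^2\lesssim E_Q(r-1)^2$. On $\{C=\tau\}$ the observed likelihood ratio equals $r$. That event has conditional probability at least $g$, so $E_Q(r-1)^2\lesssim d(Q,Q')^2$.

(b) The vector $(X,C,T,(R_{aJ_a})_{a\in D})$ has the same law under $P_{D,J}$ and $P_J$, which gives the divergence formula.

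The quantity $I(D)$ is the mutual information between the relevant events in $D$ and the observed death data, given $(X,C)$. The events are conditionally independent. For $a\notin D$, the increment $I(D\cup\{a\})-I(D)$ is therefore the conditional mutual information between $R_{aJ_a}$ and the pair formed by the death data and the events in $D$. This increases with $D$.

(c) The candidates $R_{aJ'_a}$, for $a\in D\setminus A$, are independent with laws $F_a$ given the conditioning variables. Integrating them in (3.1) gives the result. ∎

**Lemma B.2.** *Suppose $\Psi_n\to\Psi$ and $\Psi$ is differentiable at $u$.*

*(a) If $H_u(A_n)\ge\Psi_n(u)-o(1)$, then $I(A_n)\to\Psi'(u)$ and $d(P_{A_n,J},P_{D(u),J})\to0$.*

*(b) If $u<1$ and $\Psi$ is also differentiable at $1$, then*

$$
\limsup_n\|M^{D(u)}-M^{D^*}\|^2\lesssim\Psi'(1)-\Psi'(u).
$$

*Proof.* (a) We have $\Psi_n(u\pm\eta)\ge\Psi_n(u)\pm\eta I(A_n)-o(1)$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves the first claim.

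By supermodularity,

$$
H_u\{A_n\cup D(u)\}\ge H_u(A_n)+H_u\{D(u)\}-H_u\{A_n\cap D(u)\}\ge H_u(A_n).
$$

So $A_n$, $D(u)$ and their union all have information tending to $\Psi'(u)$. Apply Lemma B.1 and the triangle inequality through the union.

(b) Put $A=D(u)\cap D^*$. Optimality of $D^*$ and supermodularity give

$$
0\ge H_1\{D(u)\cup D^*\}-H_1(D^*)
\ge[H_u\{D(u)\}-H_u(A)]+(1-u)[I\{D(u)\}-I(A)].
$$

Both brackets are nonnegative, so $I(A)=I\{D(u)\}$ and $P_{A,J}=P_{D(u),J}$. Since $A\subset D^*$, Lemma B.1 bounds the squared distance by a constant times $I(D^*)-I\{D(u)\}$. Now use (a). ∎

### B.3 Proofs of Theorem 3.1 and Corollary 3.1

*Part (a).* We apply Theorem 3.2 with $J$ uniform and $h_{P_J}=M^{D^*}$. Proposition 4.1 at $u=1$ gives condition 1.

For condition 2, reveal $(J_a)_{a\in D^*}$ to the learner, which can only help it. The law $P^*=P_{D^*,J}$ is then known. Let $\bar P_m$ be the mixture of $P_{J'}^m$ over the unrevealed indices.

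In the likelihood ratio of $\bar P_m$ to $(P^*)^m$, group the indices $J'$ by the set $A\supset D^*$ on which they agree with the true $J$. Such a group has prior mass at most $p^{-|A\setminus D^*|}$. Conditional Jensen's inequality and Lemma B.1(c) give

$$
\mathrm{KL}\{\bar P_m\|(P^*)^m\}
\le E_{P_J}\log\sum_{A\supset D^*}p^{-|A\setminus D^*|}\prod_{i=1}^m\frac{q_{A,J}(O_i)}{q_{D^*,J}(O_i)}.
$$

There are at most $2^s$ terms, and each log-ratio is bounded. By Hoeffding's maximal inequality, the right side is at most

$$
\max_{A\supset D^*}\big[m\{I(A)-I(D^*)\}-|A\setminus D^*|\log p\big]+O(s+\sqrt{ms}).
$$

The maximum is at most $n\{\Psi_n(m/n)-\Psi_n(1)-(m/n-1)I(D^*)\}$. By Lemma B.2(a), $I(D^*)\to\Psi'(1)$. For $m=\lceil(1+2\eta)n\rceil$, Assumption 3.2 and $s=o(n)$ therefore yield

$$
\limsup_nn^{-1}\mathrm{KL}\{\bar P_m\|(P^*)^m\}=O(\eta^2). \tag{B.5}
$$

Let $Q_i$ be the posterior mean of $P_J$ after $i$ observations, and put $e_i=E\,\mathrm{KL}(Q_i\|P^*)$. By the chain rule, the divergence in (B.5) equals $\sum_{i<m}e_i$. The laws $Q_i$ form a martingale, so $e_i$ is nondecreasing by convexity. Thus $\limsup_ne_i=O(\eta)$ at $i=\lceil(1+\eta)n\rceil$.

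Given these $i$ observations, the posterior mean of a learner's improvement is

$$
\|Y-M^{P^*}\|_{Q_i}^2-\|Y-\hat h\|_{Q_i}^2
\le\|M^{Q_i}-M^{P^*}\|_{Q_i}^2\lesssim\mathrm{KL}(Q_i\|P^*).
$$

The first inequality is the projection property of $M^{Q_i}$, and the second is Lemma B.1(a). Since $M^{P^*}=M^{D^*}$, taking expectations gives condition 2.

*Part (b).* Choose differentiability points $u_k\uparrow1$ of $\Psi$, and integers $K_k$ with $u_k<1-1/K_k$. For fixed $k$, a training set contains at least $\lfloor u_kn\rfloor$ subjects with probability tending to one. Proposition 4.1 then lets us choose $\delta_{n,k}\to0$ so that Theorem 4.1(b) applies uniformly in $J$.

The resulting procedure is valid and has local power $\Phi[\Delta/\sigma\{D(u_k)\}-z_\alpha]+o(1)$. By Lemma B.2(b),

$$
\lim_{k\to\infty}\limsup_n|\sigma\{D(u_k)\}-\sigma(D^*)|=0.
$$

Let $k=k_n\to\infty$ slowly enough that the uniform errors in both coverage and power vanish. ∎

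*Corollary 3.1.* Take $\Lambda=\{\lambda\}$. Compensating the death counting process in the log-likelihood ratio gives $I(D)=|D|I_{\rm rec}/s$. The integrated hazard terms cancel in expectation because $\sum_jP_j\lambda_{j2}=(P_0+P_1)\lambda_T$.

Hence $\Psi(u)=(uI_{\rm rec}-c)_+$, which is linear near $1$ when $c\ne I_{\rm rec}$. For large $n$, $D^*=[s]$ if $c<I_{\rm rec}$ and $D^*=\varnothing$ if $c>I_{\rm rec}$. The corresponding one-step variances are those of the Aalen–Johansen and Kaplan–Meier estimators. ∎

### B.4 Proof of Theorem 3.3

Put $h_P=E_P\hat h_n$. Concentration at $1$ gives condition 1 of Theorem 3.2, and also $E|\sigma(P,\hat h_n)-\sigma(P,h_P)|\to0$. Bayes optimality bounds the limiting improvement in condition 2 by $\mathcal R(1)-\mathcal R(1+2\eta)=O(\eta)$. This proves the power bound.

For attainment, take $u<1$ at which the Bayes forecast concentrates. Use $\hat h_{\lfloor un\rfloor}$ as the learner in Theorem 4.1, with $u<1-1/K$. If $\delta_n\to0$ slowly enough, part (b) applies outside a set of vanishing prior mass, with forecast $E_P\hat h_{\lfloor un\rfloor}$.

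Bayes forecasts are nested conditional expectations, so

$$
E\|\hat h_{\lfloor un\rfloor}-\hat h_n\|_P^2=\mathcal R_n(\lfloor un\rfloor)-\mathcal R_n(n)\to\mathcal R(u)-\mathcal R(1).
$$

This limit vanishes as $u\uparrow1$. The diagonal argument of Section B.3 completes the proof. ∎

### B.5 Proof of Proposition 3.1

Let censoring occur at a landmark $t_0<\tau$ with probability $1-g$. The history at $t_0$ is a pair $(U,S)\in[N]\times\{-1,1\}$, where $N=\lceil2gn\rceil$. Under $P_e$, this pair is uniform and $Y=(1+Se_U)/2$. Take $e$ uniform on $\{-1,1\}^N$.

With probability at least $1-gn/N\ge1/2$, no complete training case shares a new subject's $U$. The new outcome is then a fair coin given the training data and the history. Therefore

$$
\mathcal R_n(n)\ge\frac14+\frac{1/g-1}{8}\ge\frac1{8g}.
$$

Using only the histories, form as many disjoint pairs as possible with equal $U$ and opposite $S$. Let $N_0$ be the number of unpaired subjects, and put

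$$
\tilde\theta=\frac12+\frac1{gn}\sum_{i\text{ unpaired}}\mathbf 1(C_i=\tau)(Y_i-\tfrac12).
$$

Report $\tilde\theta-(\alpha n\sqrt g)^{-1/2}$ if $N_0\le2n\sqrt g$ and every fully observed pair has $Y_i+Y_j=1$. Otherwise report $-\infty$. Under any law,

$$
\tilde\theta-\theta=(\bar Y-\theta)
+\frac1n\sum_{i\text{ unpaired}}\Big\{\frac{\mathbf 1(C_i=\tau)}g-1\Big\}(Y_i-\tfrac12)
-\frac1n\sum_{\text{pairs}}(Y_i+Y_j-1).
$$

If more than $n^{1/4}$ pairs have $Y_i+Y_j\ne1$, a finite bound is reported with conditional probability at most $(1-g^2)^{n^{1/4}}$. The last term is therefore $o_p(n^{-1/2})$ on the reporting event.

The middle term is centered given the full records. Restricted to $\{N_0\le2n\sqrt g\}$, the sum of the first two terms thus has second moment at most

$$
\frac1{4n}+\frac1{2n\sqrt g}\le\frac3{4n\sqrt g}.
$$

Chebyshev's inequality gives validity.

Under $P_e$, every pair has $Y_i+Y_j=1$, and $EN_0\le\sqrt{nN}$. By bounded differences, $N_0\le2n\sqrt g$ with probability tending to one. A second application of Chebyshev's inequality gives the stated power. ∎

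## C Proofs for estimation after selection

### C.1 Proof of Proposition 4.1

Fix $J$; all bounds below are uniform in it. For a candidate model $(\lambda',D,J')$, let $A\subset D$ be the set on which $J'$ agrees with $J$. Put

$$
r=q^{\lambda'}_{D,J'}/q^{\lambda'}_{A,J},\qquad\chi^2=E_{P_J}(r-1)^2.
$$

By Lemma B.1(c), $Er=1$. The ratio $r$ is bounded, so a second-order Taylor bound gives

$$
Er^{1/(1+\varepsilon_n)}\le\exp(-c_1\varepsilon_n\chi^2)
$$

for a constant $c_1>0$.

Apply Markov's inequality to the product over subjects. Take a union bound over $\Lambda$, the $3^s$ pairs $A\subset D$, and the at most $p^{|D\setminus A|}$ choices of wrong indices. With probability at least $1-3^s|\Lambda|e^{-3b_n}\to1$, every candidate model satisfies

$$
\frac1{1+\varepsilon_n}\sum_{i=1}^m\log r(O_i)+c_1\varepsilon_nm\chi^2\le|D\setminus A|\log p+3b_n. \tag{C.1}
$$

Let $\hat A$ be the agreement set of the selected model. That model scores at least as highly in (4.1) as $(\hat\lambda,\hat A,J)$. Inequality (C.1) then has two consequences:

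- The selected model has $\chi^2\le3b_n/(c_1\varepsilon_nm)\to0$.
- The score of $(\hat\lambda,\hat A,J)$ is within $6b_n=o(n)$ of the maximum.

There are $2^s|\Lambda|=e^{o(n)}$ models $(\lambda',A,J)$ with correct indices. By Hoeffding's inequality, their scores divided by $n$ equal

$$
uE\log q_{\varnothing,J}+H_u(A)-u\,\mathrm{KL}(P_{A,J}\|P^{\lambda'}_{A,J})-\varepsilon_n\frac{|A|\log p}{n}+o_p(1),
$$

uniformly over these models.

Compare $(\hat\lambda,\hat A)$ with $D(u)$ and a member of $\Lambda$ that approximates $\lambda$. For this competitor the divergence is $o(1)$. Its extra penalty is also $o(1)$, since $|D(u)|\log p\le nuI\{D(u)\}=O(n)$. Consequently,

$$
H_u(\hat A)\ge\Psi_n(u)-o_p(1),\qquad\mathrm{KL}(P_{\hat A,J}\|P^{\hat\lambda}_{\hat A,J})=o_p(1).
$$

By Lemmas B.1(a) and B.2(a), consecutive laws in the sequence

$$
P^{\hat\lambda}_{\hat D,\hat J},\qquad P^{\hat\lambda}_{\hat A,J},\qquad P_{\hat A,J},\qquad P_{D(u),J}
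$$

are at $d$-distance $o_p(1)$. Lemma B.1(a) transfers this convergence to their prognoses. Boundedness gives convergence in mean square. ∎

### C.2 Proof of Theorem 4.1

We use the following result of Mossel, Oleszkiewicz and Sen (2013). On a product probability space, let $\mathcal T$ average a function over independent redraws of each coordinate with probability $\eta$. Then

$$
\|\mathcal Tf\|_b\ge\|f\|_a\qquad\text{for positive }f,\quad b<a<1,\quad1-\eta\le\frac{1-a}{1-b}.
$$

The condition does not depend on the coordinate laws, so the inequality extends from finite to general spaces by approximation.

Take $a=\eta/2$ and $b=a/(a-1)$, and apply the reverse Hölder inequality. If $x'$ is obtained from $x$ by such redraws, then for all events $\mathcal A_1,\mathcal A_2$,

$$
\Pr(x\in\mathcal A_1,\ x'\in\mathcal A_2)\ge\{\Pr(\mathcal A_1)\Pr(\mathcal A_2)\}^{2/\eta}. \tag{C.2}
$$

*Part (a).* It suffices to bound the error probability along an arbitrary sequence of laws $Q=Q_n$. Write $x$ for the sample, $\mathcal A=\{\hat V\le\delta_n\}$, and $\|f\|_1=E_Q\int|f_t|\,dW(t)$.

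*Step 1: the check controls population disagreement.* Define

$$
V(x)=E_{S,S'}\|\hat h_S-\hat h_{S'}\|_1,\qquad\bar h(x)=E_S\hat h_S.
$$

Given $S$, $S'$ and the observations in $S\cup S'$, the summands in $\hat V$ are bounded, independent and unbiased for $\|\hat h_S-\hat h_{S'}\|_1$. Their number is binomial with mean $n/K^2$. Hence $E|\hat V-V|\lesssim n^{-1/2}$. Jensen's inequality now gives

$$
E\{\mathbf 1_{\mathcal A}\|\hat h_S-\bar h\|_1\}\le E(\mathbf 1_{\mathcal A}V)\le\delta_n+O(n^{-1/2})=:\delta_n'. \tag{C.3}
$$

*Step 2: passing samples share one forecast.* Obtain $x'$ from $x$ by redrawing the observations outside $S$. The two samples give the same $\hat h_S$, and each is separately independent of $S$. By (C.3),

$$
E\{\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(x')\|\bar h(x)-\bar h(x')\|_1\}\le2\delta_n'. \tag{C.4}
$$

For $\omega=(z,t,y)$ with $y\in[0,1]$, let $\mathcal E_\omega$ be the set of samples whose forecast $\bar h$ exceeds $y$ at $(t,z^t)$. The measure $\mu(d\omega)=g\,Q(dz)\,W(dt)\,dy$ has mass at most one, and

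$$
g\|\bar h(x)-\bar h(x')\|_1=\int|\mathbf 1_{\mathcal E_\omega}(x)-\mathbf 1_{\mathcal E_\omega}(x')|\,\mu(d\omega).
$$

Let $x''$ be an independent copy of $x$. Apply (C.2) with $\eta=1/K$, then Jensen's inequality and (C.4):

$$
\begin{aligned}
gE\{\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(x'')\|\bar h(x)-\bar h(x'')\|_1\}
&=2\int\Pr(\mathcal A\cap\mathcal E_\omega)\Pr(\mathcal A\setminus\mathcal E_\omega)\,d\mu\\
&\le2\Big\{\int\Pr(x\in\mathcal A\cap\mathcal E_\omega,\ x'\in\mathcal A\setminus\mathcal E_\omega)\,d\mu\Big\}^{1/(2K)}\\
&\le2(g\delta_n')^{1/(2K)}.
\end{aligned}
$$

Along a subsequence with $\Pr(\mathcal A)\to0$, the error probability vanishes. We may therefore suppose that $\Pr(\mathcal A)$ is bounded below. By Fubini's theorem, some fixed $x''\in\mathcal A$ gives a nonrandom forecast $h_n=\bar h(x'')$ with $E\{\mathbf 1_{\mathcal A}\|\bar h-h_n\|_1\}\to0$. Together with (C.3), this yields

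$$
E\{\mathbf 1_{\mathcal A}\|\hat h_S-h_n\|_1\}\to0. \tag{C.5}
$$

*Step 3: linearize on the passing event.* The complement $S_k$ of fold $k$ has the same law as $S$. By (C.5), there is a sequence $r_n\to0$ such that

$$
\Pr(\mathcal A,\ \|\hat h_{S_k}-h_n\|_1>r_n)\to0\qquad\text{for each }k.
$$

Condition on the fold labels and the observations in $S_k$, but not on $\mathcal A$. The differences $d_i=\xi_{\hat h_{S_k}}(O_i)-\xi_{h_n}(O_i)$ in fold $k$ are independent and centered. On the event $\|\hat h_{S_k}-h_n\|_1\le r_n$, which the conditioning determines, Lemma A.1(b) bounds their second moments by $r_n$.

Summing over the $K$ folds gives

$$
\mathbf 1_{\mathcal A}\,n^{-1/2}\sum_id_i=o_p(1),\qquad\mathbf 1_{\mathcal A}\,n^{-1}\sum_id_i^2=o_p(1).
$$

Thus, on $\mathcal A$,

$$
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\{\xi_{h_n}(O_i)-\theta\}+o_p(1),\qquad
\hat\sigma=\sigma(Q,h_n)+o_p(1). \tag{C.6}
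$$

The leading sum has bounded independent terms. Along any subsequence on which $\sigma(Q,h_n)\to\sigma$, it converges to $N(0,\sigma^2)$, possibly with $\sigma=0$. An error requires both $\mathcal A$ and that this sum exceed $z_\alpha\max(\sigma,\sqrt{v_0})-o_p(1)$. The limiting probability is at most $\alpha$.

*Part (b).* Since $\|f\|_1\le g^{-1/2}\|f\|$, Step 1 gives

$$
E\hat V\lesssim E\|\hat h_S-h_n\|+n^{-1/2}=o(\delta_n).
$$

Hence $\Pr(\mathcal A)\to1$. Equation (C.5) holds for the given $h_n$, and so does (C.6). The variance floor is asymptotically inactive because $\sigma^2(P_n,h_n)\ge v_0$. The central limit theorem gives the stated power, uniformly in $\Delta$. ∎
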